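# What Do Label Inputs Cost? Minimax Limits of Propagating Labels and Features on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) for node prediction often receive training labels as inputs alongside the node features. The same labels must then select the network and feed it at inference time. We determine the statistical price of this double use, with no assumption on the graph, the labels or the smoothness of the network. Suppose that a random training set has $m$ nodes on average, that $k$ of them fall in a receptive field, and that the weights carry $K$ nats. The goal is to match the best network when it is given *all* training labels. For cross-entropy we derive an explicit bound on the excess risk that holds on every graph. It is the exact limiting minimax risk for large prime-power label alphabets, and it has the sharp constant for binary labels as $k\to\infty$. For bounded losses the minimax excess risk has order $\min\{1,(K\sqrt{1+k}/m)^{1/2}\}$. Label inputs therefore raise the number of labels needed from order $K$ to order $K\sqrt k$. The usual pipeline, which trains with the label trick and predicts with all labels, does not attain this limit: for every splitting probability it can fail with order $Kk$ labels. Keeping a light mask at inference restores the optimal dependence on $k$. We also find the exact cost of competing with arbitrary black-box learning algorithms at the full sample size.

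## 1 Introduction

In semi-supervised node prediction, information reaches an unlabeled node through the features and the labels of nearby nodes. A GNN can use both if the observed labels are appended to its input. To stop the network from copying its targets, one hides a random part of the training labels and predicts them from the rest (Shi et al., 2020; Wang et al., 2021a). This is the *label trick*. At inference time nothing is hidden.

Wang et al. (2021b) asked what this procedure does statistically. For linear models with squared loss they reduced its objective to a leave-one-out loss plus a penalty. For nonlinear models they identified the limiting objective as the hidden fraction vanishes. They also observed that a nonlinear network is trained as one predictor and deployed as another, and they expected the difference to matter little.

These results describe the training objective, which leaves the test error open. Can one learn from a single graph to predict as well as the best network that sees every training label? How many labels does this take? Does the label trick achieve it? The difficulty is that a label held out for supervision is missing from the input, so the predictor that will be deployed is never evaluated. We answer these questions with two contributions.

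- **We determine the minimax limits.** For cross-entropy we give an exact formula (Theorem 1 and Corollary 1). For bounded losses we give upper and lower bounds that match up to an absolute constant (Theorem 2). At fixed accuracy, $m$ labels are worth $m/\sqrt k$ ordinary training examples. The upper bounds are attained by a sequential, reweighted form of the label trick.

- **We show that the gap between training and inference matters.** For any splitting probability, the trained network can misclassify almost every test node at a sample size where the optimal excess error is near zero (Theorem 3). Masking a fraction of order $1/\sqrt k$ in both phases removes this failure. We also treat depth on arbitrary graphs, gradient descent, and black-box model selection.

To our knowledge, these are the first minimax results for learning networks with label inputs from one graph.

## 2 Background

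### 2.1 Networks with Label Inputs

Fix a graph with $n$ nodes, its node features, and arbitrary labels $y_1,\dots,y_n$. Each node joins the training set $S$ independently with probability $p\in(0,1)$, and $m=np$. For a set $A$ of nodes, $Y_A$ denotes $A$ together with its labels.

Node $i$ has a *receptive field* $N_i\not\ni i$ with at most $d\le n-1$ nodes. For an $L$-layer GNN this is its $L$-hop neighborhood. We enlarge the fields so that $|N_i|=d$, and put $k=pd$. A *network* $f$ returns a prediction $f(Y_A)_i$ for each $i\notin A$. The prediction may depend on the graph and the features in any way, but it depends on $Y_A$ only through $Y_{A\cap N_i}$. We consider families $\{f_\theta\}_{\theta\in\Theta}$ with $\log|\Theta|\le K$. Weights stored in $b$ bits give $K=b\log2$.

A *learner* knows the family, observes $Y_S$, and returns possibly randomized predictions $\hat y_i$ for $i\notin S$. Its risk is
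$$R(\hat y)=\frac1n\sum_{i=1}^n\mathbb E\big[\ell(y_i,\hat y_i)\mid i\notin S\big].$$
This is the expected total test loss divided by the expected number of test nodes. Write $R(\theta)$ for the risk of $f_\theta(Y_S)$. The minimax excess risk is
$$\mathcal E=\sup_{\text{graph, family}}\ \inf_{\text{learner}}\ \sup_y\ \Big\{R(\hat y)-\min_\theta R(\theta)\Big\},$$
where labelings with $\min_\theta R(\theta)=\infty$ are ignored. We write $\mathcal E_{\rm ce}$ for cross-entropy with $c$ classes. We write $\mathcal E_{\rm bd}$ when the outer supremum also ranges over finite label sets and losses with values in $[0,1]$.

### 2.2 The Label Trick

**Definition 1 (label trick).** For $\alpha\in(0,1]$, let $S_{in}$ keep each node of $S$ independently with probability $\alpha$. The label trick minimizes
$$\mathcal L_\alpha(\theta)=\frac1m\sum_{i\in S}\mathbb E_{splits}\,\ell\big(y_i,f_\theta(Y_{S_{in}\setminus\{i\}})_i\big).$$
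*Standard inference* then predicts with $f_{\hat\theta}(Y_S)$, where $\hat\theta$ is a minimizer.

For $\alpha<1$ this is the stochastic objective of Wang et al. (2021b) divided by $(1-\alpha)m$. For $\alpha=1$ it is their deterministic, self-excluded objective, up to normalization.

### 2.3 Existing Guarantees

Transductive bounds for GNNs usually assume that the weights determine the loss at each node (El-Yaniv & Pechyony, 2009; Tang & Liu, 2023; Chen et al., 2026). With label inputs the loss also depends on the training set. Sato (2024) shows that label inputs add expressive power. Du et al. (2025) tune label propagation using many independent problem instances, and Duranthon & Zdeborová (2023) study optimal inference in one generative model.

The closest results concern cross-validation. Its assumption-free oracle inequalities compare with candidates run on a *reduced* sample (van der Laan & Dudoit, 2003). Guarantees at the full sample size use locality (Rogers & Wagner, 1978) or stability (Kearns & Ron, 1999; Nguyen-Cung & Nguyen, 2026) to control a particular error estimate. Luo & Barber (2024) prove limits on evaluating black-box algorithms without such assumptions. We instead optimize over all learners.

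Our tools are classical. The upper bounds use exponential weights (Cesa-Bianchi & Lugosi, 2006) in the manner of progressive mixtures and progressive validation (Yang & Barron, 1999; Blum et al., 1999). Random orders were used against target leakage by Prokhorenkova et al. (2018). Integrating over the label rate parallels the area theorem of coding theory (Ashikhmin et al., 2004). The lower bounds use secret sharing (Shamir, 1979) and coset codes (Ozarow & Wyner, 1984). The new step in the upper bounds is Lemma 1, which converts online regret into test risk with all labels present and with no bias.

## 3 The Price of Label Inputs

Throughout, $M\sim\mathrm{Bin}(d,p)$ is the number of training labels in a receptive field. All proofs are in Appendix A.

### 3.1 A Sequential Label Trick

For $0\le j\le d$ define
$$h(j)=\frac{p^j(1-p)^{d-j}}{\int_0^p t^j(1-t)^{d-j}\,dt}. \tag{1}$$
Let $\omega$ be a positive function on $\{0,\dots,d\}$, to be chosen from $h$. For a list $H=(j_1,j_2,\dots)$ of distinct nodes, let $H_{<s}$ be its first $s-1$ entries. Define a distribution on $\Theta$ by
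$$\pi_H(\theta)\propto\exp\Big(-\sum_s\omega\big(|H_{<s}\cap N_{j_s}|\big)\,\ell\big(y_{j_s},f_\theta(Y_{H_{<s}})_{j_s}\big)\Big). \tag{2}$$
Each label in the list serves once as a target and afterwards as an input.

**Definition 2 (sequential label trick).** At a test node $i$ with $j=|S\cap N_i|$:

1. Draw $t\in[0,p]$ with density proportional to $t^j(1-t)^{d-j}$.
2. Keep all of $S\cap N_i$, and keep each other training node independently with probability $t/p$. List the kept nodes in uniformly random order as $\widehat H_i$.
3. Combine the predictions $f_\theta(Y_S)_i$ using the weights $\pi_{\widehat H_i}$.

To analyze this procedure, give the nodes independent uniform arrival times $t_i\in[0,1]$. Let $H_i$ list the nodes that arrive before $i$, in order, and let $M_i=|H_i\cap N_i|$.

**Lemma 1.** For every node $i$ and every function $F$ of lists,
$$\mathbb E\big[F(\widehat H_i)\mid i\notin S\big]=\mathbb E\big[\mathbf 1\{t_i\le p\}\,h(M_i)\,F(H_i)\big].$$

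**Remark 1.** The left side describes a test node with all of its label inputs. The right side describes one round of a single online pass over the training set. The two can be matched cheaply because $M$ fluctuates by about $\sqrt k$. The input of a test node thus resembles that of a node in the last $1/\sqrt k$ fraction of the pass, which suggests an effective sample size of $m/\sqrt k$.

### 3.2 The Exact Price under Cross-Entropy

Let $W\sim\mathrm{Bin}(d+1,p)$. For $r=0,\dots,d+1$ put
$$\lambda_r=\frac{\mathbb E(W-r)_+}{d+1},\qquad \phi_r=\mathbb P(M\ge r).$$
Let $\Phi$ be the piecewise linear function through the points $(\lambda_r,\phi_r)$, extended by $\Phi(\lambda)=1$ for $\lambda\ge\lambda_0=p$.

**Theorem 1.** Consider cross-entropy with $c\ge2$ classes.

(a) For every graph and every family, some learner satisfies, for all labels,
$$R(\hat y)\le\min_\theta R(\theta)+\Phi\Big(\frac{K}{n\log c}\Big)\log c .$$

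(b) Fix $p$, $d$ and a prime power $c\ge d+1$. If $n\to\infty$ and $K/(n\log c)\to\lambda>0$, then
$$\mathcal E_{\rm ce}\to\Phi(\lambda)\log c .$$

For large receptive fields the alphabet need not be large, and the formula has a Gaussian limit. Let $\xi$ be standard normal. The function $\Lambda(x)=\mathbb E(\xi-x)_+$ decreases continuously and strictly from $\infty$ to $0$.

**Corollary 1.** Fix any prime power $c$, for example $c=2$, and any $x\in\mathbb R$. Suppose that $k(1-p)\to\infty$, $n/d\to\infty$, and
$$\frac{K}{m\log c}\sqrt{\frac{k}{1-p}}\to\Lambda(x).$$
Then $\mathcal E_{\rm ce}\to\mathbb P(\xi\ge x)\log c$. In the same regime, the minimax excess classification error is at least $(1-1/c)\,\mathbb P(\xi\ge x)-o(1)$.

**Remark 2.** Without label inputs we have $d=0$, and Theorem 1 gives the familiar value $\min\{\log c,K/m\}$. With label inputs, an excess of $\mathbb P(\xi\ge x)\log c$ takes
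$$m\sim\frac{K}{\Lambda(x)\log c}\sqrt{\frac k{1-p}}$$
labels. The square-root law concerns fixed accuracy. At extremely small excess, the slope of $\Phi$ rises to $(d+1)/p$.

### 3.3 General Bounded Losses

The next result holds at finite $n$ and for every size of receptive field.

**Theorem 2.** Let $p\le1/2$ and
$$\rho=\sqrt{\frac{K\sqrt{1+k}}{m}} .$$
For every graph, family, labeling and loss with values in $[0,1]$, the sequential label trick satisfies $R(\hat y)\le\min_\theta R(\theta)+2\rho$. Moreover, for $K\ge10$,
$$\tfrac1{5000}\min\{1,\rho\}\le\mathcal E_{\rm bd}\le\min\{1,2\rho\}.$$

**Remark 3.** A few hubs do not spoil the upper bound. If the fields are not enlarged and node $i$ uses (1) with $|N_i|$ in place of $d$, the same proof replaces $\sqrt{1+k}$ by the average of $\sqrt{1+p|N_i|}$.

**Remark 4.** The upper bound covers classification error. In the regime of Corollary 1, order $K\sqrt k$ labels are therefore necessary and sufficient for binary classification at any fixed excess error below $1/2$. The lower bound of Theorem 2 also captures the dependence on accuracy, but it uses a multi-label loss with many coordinates.

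### 3.4 Standard Inference Is Suboptimal

We allow the splitting probability to be redrawn during training. The objective is then $\int\mathcal L_\alpha\,d\nu(\alpha)$ for a probability measure $\nu$ on $(0,1]$.

**Theorem 3.** Fix any $\nu$ and an integer $Q\ge2$. Let the graph be a disjoint union of cliques of size $d+1$, with binary labels that are constant on each clique. There is a family of one-layer networks with $K=\frac n{d+1}\log Q$, and hence $m\ge Kk/\log Q$, with the following property. Under standard inference, every minimizer of the objective misclassifies every test node that has at least two labeled neighbors. Its excess classification error is at least $(1-1/Q)\,\mathbb P(M\ge2)$.

**Remark 5.** For $p\le1/2$ and fixed $Q$, Theorem 2 gives excess error $O(k^{-1/4})$ on this same family as $k\to\infty$. The failure is thus caused by the pipeline and not by a shortage of labels. It includes the self-excluded objective $\alpha=1$, where a single label separates training inputs from inference inputs. Parity examples against leave-one-out estimates are classical (Kearns & Ron, 1999). The construction here defeats every splitting schedule.

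## 4 Broader Consequences

### 4.1 Keeping the Mask at Inference

The sequential label trick makes a separate pass for each test node. A standard hold-out argument gives a cheaper remedy that leaves training unchanged.

**Proposition 1.** Let $p\le1/2$, $\alpha<1$ and $\ell\in[0,1]$. Let $\hat\theta$ minimize $\mathcal L_\alpha$, and predict with $f_{\hat\theta}(Y_{S_{in}})$ for a fresh split. Then
$$R(\hat y)-\min_\theta R(\theta)\le(1-\alpha)\sqrt k+2\sqrt{\frac K{(1-\alpha)m}}+\frac Kn .$$

For $\varepsilon\in(0,1)$, take $1-\alpha=\varepsilon/\sqrt{1+k}$. The excess is then at most $4\varepsilon$ once $m\ge K\sqrt{1+k}/\varepsilon^3$. By Theorem 2, the dependence on $K$ and $k$ is optimal.

### 4.2 Depth on Arbitrary Graphs

The lower bound does not require the graph to contain cliques.

**Corollary 2.** Let $p\le1/2$ and $K\ge10$. Take any graph in which every ball of radius $\lfloor L/4\rfloor$ has at least $d'+1$ nodes. For networks with $L$-hop receptive fields on this graph, the lower bound of Theorem 2 holds with $k=pd'$.

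On every graph whose balls grow exponentially, the worst-case number of labels needed is therefore exponential in depth, even with $K$ held fixed. No such cost arises without label inputs.

### 4.3 Training by Gradient Descent

Lemma 1 applies to any online algorithm. Suppose that $\Theta$ is a compact convex Euclidean set of diameter $\Delta$, and that every node loss is convex in $\theta$ with subgradients of norm at most $\Gamma$. One example is a trainable linear readout on a fixed nonlinear propagation of labels and features.

**Corollary 3.** Let $p\le1/2$. Replace (2) by one pass of projected subgradient descent along $H$, with each loss weighted by $h$. For a suitable step size, the excess risk is at most $\Gamma\Delta\,(5\sqrt{1+k}/m)^{1/2}$.

### 4.4 Black-Box Model Selection at the Full Sample Size

When $d=n-1$, a network is an arbitrary transductive learning algorithm. Theorem 2 then says that the minimax cost of competing with $e^K$ algorithms, each run on the whole training set, has order $\min\{1,K^{1/2}m^{-1/4}\}$. For cross-entropy the cost can be computed exactly at finite $n$.

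**Theorem 4.** Let $d=n-1$, let $c\ge n$ be a prime power, and let $K=s\log c$ for an integer $1\le s\le n$. Then
$$\mathcal E_{\rm ce}=\log c\cdot\max_r\mathbb P(r\le M<r+s).$$

If $s=o(\sqrt{m(1-p)})$, this is asymptotic to $K/\sqrt{2\pi m(1-p)}$. For unrestricted algorithms, the effective sample size has the order of the standard deviation of the number of labels.

## 5 Conclusion

Feeding training labels to a network multiplies its worst-case label complexity by the square root of the number of labels that a prediction can see. Two conclusions about the label trick follow:

1. A sequential, reweighted version attains the minimax limits, with guarantees that hold on every graph.
2. Removing the mask at inference can cost a further factor of order $\sqrt k$, which a light mask avoids.

Our guarantees hold in expectation over the training set. The lower bounds concern worst-case families, so particular smooth architectures may pay less. The sharp joint dependence on $k$ and accuracy for binary classification error remains open.

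## Appendix A Proofs

### A.1 Proof of Lemma 1

Fix a list $H$ that avoids $i$ and has $j$ nodes inside $N_i$ and $l$ nodes outside. Given $t_i=t$, the other nodes precede $i$ independently with probability $t$, and their order is uniform. Hence
$$\mathbb P(H_i=H,\ t_i\le p)=\frac1{(j+l)!}\int_0^p t^{j+l}(1-t)^{n-1-j-l}\,dt .$$
In Definition 2, the event $S\cap N_i=H\cap N_i$ has probability $p^j(1-p)^{d-j}$. Given this event and $t$, each node outside $N_i\cup\{i\}$ is listed independently with probability $p\cdot t/p=t$. By (1),
$$\mathbb P(\widehat H_i=H\mid i\notin S)=\frac{h(j)}{(j+l)!}\int_0^p t^j(1-t)^{d-j}\,t^l(1-t)^{n-1-d-l}\,dt .$$
This is $h(j)$ times the first probability. ∎

We record three facts for later use. Fix the labels and a parameter $\theta^*$ of finite risk. Write $\ell_i(\theta)=\ell(y_i,f_\theta(Y_{H_i})_i)$, and let $\sum'$ denote the sum over nodes with $t_i\le p$.

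Since $\widehat H_i\cap N_i=S\cap N_i$, we have $f_\theta(Y_S)_i=f_\theta(Y_{\widehat H_i})_i$ for all $\theta$. The learner's expected loss at $i$ is therefore a function of $\widehat H_i$. Let $\hat\ell_i$ be the value of this function at $H_i$. Lemma 1 gives
$$R(\hat y)-R(\theta^*)=\frac1n\,\mathbb E\sum\nolimits' h(M_i)\big(\hat\ell_i-\ell_i(\theta^*)\big). \tag{3}$$
It also gives, for any function $F$ on $\{0,\dots,d\}$,
$$\frac1n\,\mathbb E\sum\nolimits' h(M_i)F(M_i)=\mathbb EF(M). \tag{4}$$
Finally, the normalizing constants in (2) telescope along the arrival order:
$$-\sum\nolimits'\log\mathbb E_{\theta\sim\pi_{H_i}}e^{-\omega(M_i)\ell_i(\theta)}=-\log\Big(\frac1{|\Theta|}\sum_\theta e^{-\sum'\omega(M_i)\ell_i(\theta)}\Big)\le K+\sum\nolimits'\omega(M_i)\ell_i(\theta^*). \tag{5}$$
Every input set has positive probability, so all losses of $\theta^*$ are finite and (2) is well defined.

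### A.2 Proof of Theorem 1

**Upper bound.** Put $\lambda=K/(n\log c)$. If $\lambda\ge p$, the uniform prediction suffices. Otherwise fix $\tau>0$ and set
$$\omega(j)=\min\{1,h(j)/\tau\},\qquad\gamma(j)=\min\{1,\tau/h(j)\},$$
so that $h\gamma=\tau\omega$. At a test node with $j$ label inputs, predict $\gamma(j)$ times the $\pi_{\widehat H_i}$-average of the networks' distributions, plus $1-\gamma(j)$ times the uniform distribution.

Let $\bar\ell_i=-\log\mathbb E_{\theta\sim\pi_{H_i}}e^{-\ell_i(\theta)}$. The map $z\mapsto z^\omega$ is concave for $\omega\le1$, so Jensen's inequality and (5) give
$$\sum\nolimits'\omega(M_i)\big(\bar\ell_i-\ell_i(\theta^*)\big)\le K.$$
By convexity of $-\log$ and $\ell_i(\theta^*)\ge0$,
$$\hat\ell_i-\ell_i(\theta^*)\le\gamma(M_i)\big(\bar\ell_i-\ell_i(\theta^*)\big)+(1-\gamma(M_i))\log c .$$
Substituting into (3) and using (4),
$$\frac{R(\hat y)-R(\theta^*)}{\log c}\le\tau\lambda+\sum_{j=0}^d\mathbb P(M=j)\Big(1-\frac\tau{h(j)}\Big)_+ . \tag{6}$$

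It remains to choose $\tau$. We have $1/h(j)=\int_0^p\varrho_t(j)\,dt$, where
$$\varrho_t(j)=\Big(\frac tp\Big)^j\Big(\frac{1-t}{1-p}\Big)^{d-j}.$$
For $t<p$ this decreases in $j$, so $h$ is increasing. Next,
$$\frac{\mathbb P(M=j)}{h(j)}=\int_0^p\binom dj t^j(1-t)^{d-j}dt=\frac{\mathbb P(W\ge j+1)}{d+1}=\lambda_j-\lambda_{j+1}.$$
The middle equality holds because both sides are the probability that a given one of $d+1$ independent uniform variables has rank $j+1$ and is at most $p$.

Choose $r$ with $\lambda_{r+1}\le\lambda\le\lambda_r$, and take $\tau=h(r)$. The right side of (6) becomes $\phi_{r+1}+h(r)(\lambda-\lambda_{r+1})$. This equals $\Phi(\lambda)$, because $h(r)=(\phi_r-\phi_{r+1})/(\lambda_r-\lambda_{r+1})$.

**Lower bound.** We give a construction for any prime power $c$, with labels in the field $\mathbb F_c$. Form $B=\lfloor n/(d+1)\rfloor$ cliques of size $d+1$, called blocks. Leftover nodes have label $0$, which every network predicts with certainty. We disregard them below.

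Let $s=\lfloor K/\log c\rfloor$ and $\Theta=\mathbb F_c^s$. Give block $b$ a dimension $r_b$. Give each of its nodes $j$ a vector $g_j\in\mathbb F_c^{r_b}$, specified later, and an independent uniform vector $v_j\in\mathbb F_c^s$. These vectors define the family and are known to the learner. Draw $J\in\Theta$ and $u_b\in\mathbb F_c^{r_b}$ uniformly and independently, and set
$$y_j=\langle g_j,u_b\rangle+\langle v_j,J\rangle\qquad(j\text{ in block }b).$$

Call a test node $i$ *decodable* if $g_i=\sum_j a_jg_j$ for some coefficients $a_j$, where $j$ runs over the labeled nodes of its block. In that case $f_\theta$ selects such coefficients by a fixed rule and puts all its mass on
$$\langle v_i,\theta\rangle+\sum_j a_j\big(y_j-\langle v_j,\theta\rangle\big).$$
Otherwise $f_\theta$ predicts uniformly. Thus $f_J$ has loss $0$ at decodable nodes and $\log c$ at the others.

Each label is a linear form in the uniform vector $(u_1,\dots,u_B,J)$. Unless the form of $i$ lies in the span of the labeled forms, $y_i$ is uniform given $Y_S$. In that case every learner has expected loss at least $\log c$.

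Membership in the span requires coefficients $(a_j)_{j\in S}$ that satisfy two conditions:

- the sum $\sum a_jg_j$ equals $g_i$ in the block of $i$ and $0$ in every other block;
- $\sum_{j\in S}a_jv_j=v_i$.

Let $S_b$ be the labeled part of block $b$, and put
$$Z=\sum_b\big(|S_b|-\operatorname{rank}\{g_j:j\in S_b\}\big).$$
The first condition has $c^Z$ solutions if $i$ is decodable and none otherwise. Each solution satisfies the second condition with probability $c^{-s}$, since $v_i$ is independent and uniform. Also, $Z$ is nondecreasing in $S$, so conditioning on $i\notin S$ makes it stochastically smaller. Bounding the suprema over families and labels below by averages, we obtain
$$\frac{\mathcal E_{\rm ce}}{\log c}\ge\frac1n\sum_{i\text{ in a block}}\mathbb P(i\text{ decodable}\mid i\notin S)-\mathbb E\min\{1,c^{Z-s}\}. \tag{7}$$

Now assume $c\ge d+1$. Take $g_j=(1,x_j,\dots,x_j^{r_b-1})$, with the $x_j$ distinct within each block. Any $r_b$ of these vectors are independent. Hence $i$ is decodable exactly when $|S_b|\ge r_b$, and $Z=\sum_b(|S_b|-r_b)_+$.

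Fix $0<\lambda'<\min\{\lambda,p\}$ and write $\lambda'=z\lambda_r+(1-z)\lambda_{r+1}$ with $z\in[0,1]$. Give $\lfloor zB\rfloor$ blocks dimension $r$ and the rest dimension $r+1$. The first term of (7) tends to $\Phi(\lambda')$. By the law of large numbers $Z/n\to\lambda'$ in probability, whereas $s/n\to\lambda>\lambda'$. So the second term vanishes. Letting $\lambda'\uparrow\min\{\lambda,p\}$ and using (a) proves (b). ∎

### A.3 Proof of Corollary 1

Let $\sigma^2=k(1-p)$. The hypothesis says that $Kd/(n\sigma\log c)\to\Lambda(x)$. For fixed $x'$ put $r=\lceil k+x'\sigma\rceil$. This eventually lies in $[0,d]$, since $\sigma\to\infty$ and $\sigma^2\le\min\{k,d-k\}$. The central limit theorem and the bounded second moments of $(W-k)/\sigma$ give
$$\phi_r\to\mathbb P(\xi\ge x'),\qquad (d+1)\lambda_r/\sigma\to\Lambda(x').$$
If $x'<x$, then eventually $K/(n\log c)\le\lambda_r$. Theorem 1(a) gives $\limsup\mathcal E_{\rm ce}/\log c\le\mathbb P(\xi\ge x')$.

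If $x'>x$, use (7) with every $r_b=r$ and independent uniform vectors $g_j$. Consider a uniform $w\times r$ matrix, and let $e=\min\{w,r\}-\operatorname{rank}$. Its kernel on the shorter side has $c^e$ elements. Each nonzero vector belongs to this kernel with probability $c^{-\max\{w,r\}}$. Therefore
$$\mathbb P(e\ge1)\le\mathbb Ee\le\mathbb E(c^e-1)\le c^{-|w-r|}.$$
It follows that a test node in a block is decodable with probability at least $\mathbb E(1-c^{r-M})_+$, which tends to $\mathbb P(\xi\ge x')$. The blocks cover all but a vanishing fraction of the nodes.

Moreover, $Z=\sum_b(|S_b|-r)_++\sum_be_b$, with $\mathbb Ee_b\le1$. The terms of the first sum are independent with variance at most $2\sigma^2$, and $B\to\infty$. Chebyshev's and Markov's inequalities give $Z/(B\sigma)\to\Lambda(x')$ in probability. Since $s/(B\sigma)\to\Lambda(x)>\Lambda(x')$, the last term of (7) vanishes. Letting $x'\to x$ from both sides proves the limit.

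For classification error, let the networks predict class $0$ at nodes that are not decodable. Any prediction of a uniform label errs with probability $1-1/c$. So (7) holds with $1-1/c$ in place of the normalization $\log c$, and the same argument applies. ∎

### A.4 Proof of Theorem 2

**Upper bound.** We first show that
$$\mathbb Eh(M)\le5\sqrt{1+k}\,/p. \tag{8}$$
Let $\delta=(8(1+k))^{-1/2}$ and $I=[(1-\delta)p,p]$. By Cauchy–Schwarz,
$$h(j)\le\Big(\int_I\varrho_t(j)\,dt\Big)^{-1}\le(\delta p)^{-2}\int_I\frac{dt}{\varrho_t(j)} .$$
For $t\in I$ we have $t(1-t)\ge p/4$, so
$$\mathbb E\frac1{\varrho_t(M)}=\Big(1+\frac{(p-t)^2}{t(1-t)}\Big)^d\le\exp(4k\delta^2)\le\exp(1/2).$$
Thus $\mathbb Eh(M)\le\exp(1/2)/(\delta p)$, which gives (8).

Take $\omega=\eta h$, and predict at $i$ with one network drawn from $\pi_{\widehat H_i}$. By Hoeffding's lemma, the contribution of node $i$ to the left side of (5) is at least $\omega(M_i)\hat\ell_i-\omega(M_i)^2/8$. Hence (3), (4) and (5) give
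$$R(\hat y)-R(\theta^*)\le\frac K{\eta n}+\frac\eta8\,\mathbb Eh(M).$$
The best $\eta$ gives $\sqrt{K\,\mathbb Eh(M)/(2n)}$, which is at most $2\rho$ by (8).

**Lower bound.** Use $B$ blocks of size $d+1$ as in A.2. They cover at least half of the nodes. Put
$$q=\lfloor\sqrt k\rfloor,\qquad r=q+1,\qquad X=\binom Mq,\qquad \mu=\mathbb EX=\binom dq p^q .$$

*Step 1: moments of $X$.* If $q=0$ then $X=1$. Otherwise $\mu\ge(k/q)^q\ge1$. For independent uniform $q$-subsets $A,A'$ of a $d$-set,
$$\frac{\mathbb EX^2}{\mu^2}=\mathbb E\,p^{-|A\cap A'|}\le\sum_j\binom qj\Big(\frac qd\Big)^jp^{-j}=\Big(1+\frac qk\Big)^q\le\exp(1).$$
In both cases Hölder's inequality gives
$$\mathbb E\sqrt X\ge\mu^{3/2}/(\mathbb EX^2)^{1/2}\ge0.6\sqrt\mu.$$

*Step 2: the instance.* Let
$$|\Theta|=\lfloor \exp K\rfloor,\qquad \varepsilon=\tfrac1{100}\min\{1,\sqrt{Kr/m}\},\qquad\beta=\varepsilon/\sqrt\mu .$$
The label of a block node $i$ is a vector of signs $y_i(\theta,A)$. It has one coordinate for each $\theta\in\Theta$ and each $r$-subset $A\ni i$ of the block.

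Draw $J$ uniformly from $\Theta$. Given $J$, the vectors $(y_i(\theta,A))_{i\in A}$ are independent over pairs $(\theta,A)$. They are uniform for $\theta\ne J$. For $\theta=J$ they have density $1+\beta\prod_{i\in A}y_i(J,A)$ relative to the uniform law, so every proper subvector is uniform. Leftover nodes receive independent uniform labels of the same length.

A prediction is a vector $a$ with entries in $\{-1,0,1\}$. Its *reward* is $\operatorname{sign}\langle a,y_i\rangle$, and its loss is $(1-\text{reward})/2$. At a block node, $f_\theta$ predicts $\prod_{j\in A\setminus\{i\}}y_j(\theta,A)$ in coordinate $(\theta,A)$ whenever $A\setminus\{i\}\subseteq S$. It predicts $0$ in all other coordinates and at leftover nodes. Every learner has mean reward zero at leftover nodes.

Fix a block node $i$ and condition on $i\notin S$. Each network has $X$ nonzero coordinates at $i$, where $M=|S\cap N_i|$. Let $\Omega=\{\beta^2X\le1/2\}$. By Markov's inequality, $\mathbb P(\Omega^c)\le2\varepsilon^2$.

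*Step 3: the reward of $f_J$.* Given $S$, the inner product for $f_J$ is a sum of $X$ independent signs with mean $\beta$. Let $T$ be a sum of $X$ unbiased signs. By a change of measure, the conditional reward is
$$(1-\beta^2)^{X/2}\,\mathbb E\sinh\big(|T|\operatorname{artanh}\beta\big)\ge0.$$
Hölder's inequality and $\mathbb ET^4\le3X^2$ give $\mathbb E|T|\ge\sqrt{X/3}$. On $\Omega$ we have $(1-\beta^2)^X\ge1/2$, so the reward is at least $\beta\sqrt{X/6}$. On $\Omega^c$ we have $\beta\sqrt X\le\sqrt2\beta^2X$. By Step 1, the mean reward of $f_J$ is at least
$$(0.6\,\varepsilon-\sqrt2\,\varepsilon^2)/\sqrt6\ge\varepsilon/5 .$$

*Step 4: the labels do not identify $J$.* Given $S$ and $J$, each set $A\subseteq S$ contributes at most $\beta^2$ to the Kullback–Leibler divergence of the observed labels from the uniform law. Other sets contribute nothing. Hence
$$I(J;Y_S)\le\beta^2B\binom{d+1}rp^r\le\varepsilon^2m/r\le10^{-4}K .$$
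Let $\pi$ be the posterior of $J$, and let $J'$ be a draw from $\pi$. Then $\mathbb P(J'=J)=\mathbb E\sum_\theta\pi_\theta^2$ and $I(J;J')\le I(J;Y_S)$.

Apply the Donsker–Varadhan inequality to $\frac K2\mathbf 1\{J'=J\}$, comparing the joint law of $(J,J')$ with the product of its marginals. This gives
$$\frac K2\,\mathbb P(J'=J)\le10^{-4}K+\log\Big(1+\frac{\exp(K/2)}{|\Theta|}\Big)\le10^{-4}K+2\exp(-K/2).$$
For $K\ge10$ we conclude that $\mathbb E\sum_\theta\pi_\theta^2\le0.003$.

*Step 5: the reward of a learner.* Let $\varphi_\theta$ be the density of $y_i$ given $Y_S$ and $J=\theta$, relative to the uniform law. It is a product of $X$ factors $1\pm\beta y_i(\theta,A)$. Under the uniform law the $\varphi_\theta$ are independent, with mean $1$ and variance $(1+\beta^2)^X-1$. On $\Omega$ this variance is at most $2\beta^2X$.

Any reward is bounded by $1$ in absolute value and has mean zero under the uniform law. On $\Omega$, the learner's conditional reward is therefore at most
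$$\Big\|\sum_\theta\pi_\theta(\varphi_\theta-1)\Big\|_{L^2}\le\Big(2\beta^2X\sum_\theta\pi_\theta^2\Big)^{1/2}.$$
By Cauchy–Schwarz and Step 4, its mean reward is at most $\sqrt{0.006}\,\varepsilon+2\varepsilon^2\le\varepsilon/10$.

The mean excess loss at every block node is thus at least $\varepsilon/20$, so $\mathcal E_{\rm bd}\ge\varepsilon/40$. Since $r\ge\sqrt{(1+k)/2}$, this is at least $\min\{1,\rho\}/5000$. ∎

### A.5 Proof of Theorem 3

The parameter assigns a value $a\in\{1,\dots,Q\}$ to each clique. A node with no label inputs predicts uniformly, and we set $z_a(0)=\log2$. A node with $j\ge1$ label inputs gives their majority class probability $\exp(-z_a(j))$. On the stated labelings its cross-entropy is $z_a(j)$, and we train with this loss.

The objective is a sum over cliques. A clique with $w\ge1$ training nodes contributes $(w/m)\,O_w(a)$, where
$$O_w(a)=\sum_{j=0}^{w-1}z_a(j)\int\mathbb P\big(\mathrm{Bin}(w-1,\alpha)=j\big)\,d\nu(\alpha).$$
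This involves $z_a(j)$ only for $j<w$. The test nodes of the same clique incur $z_a(w)$.

We choose $z_a(w)$ recursively for $w=1,\dots,d$. For $w=1$, take all values in $(0,1/2)$. For $w\ge2$, let $a_w$ be the minimizer of $O_w$. Take $z_{a_w}(w)\in(1,2)$, and $z_a(w)\in(0,1/2)$ for $a\ne a_w$.

The coefficient of $z_a(w)$ in $O_{w+1}(a)$ is $\int\alpha^wd\nu>0$. At each step we may therefore choose the values so that $O_{w+1}(1),\dots,O_{w+1}(Q)$ are distinct. This makes every $a_w$ unique.

In a clique with a test node and $w\ge2$ training nodes, training selects $a_w$. The true class then has probability below $\exp(-1)<1/2$ at every test node. Any other value of $a$ gives it probability above $\exp(-1/2)>1/2$. When $w\le1$, all values of $a$ classify identically.

On the event $\{M\ge2\}$, the trained network thus always errs, while a uniformly random fixed parameter errs with probability $1/Q$. The best fixed parameter does at least as well as this average. ∎

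### A.6 Proofs of Proposition 1 and Corollaries 2 and 3

**Proposition 1.** Define
$$\mathcal T(\theta)=\frac1{n(1-p)}\sum_{i\notin S}\mathbb E_{splits}\,\ell(y_i,f_\theta(Y_{S_{in}})_i).$$
For any fixed $\theta^*$,
$$R(\hat y)=\mathbb E\mathcal T(\hat\theta)\le\mathbb E\max_\theta(\mathcal T-\mathcal L_\alpha)(\theta)+\mathbb E\mathcal L_\alpha(\theta^*).$$
The difference $\mathcal T-\mathcal L_\alpha$ is the average over splits of $\frac1n\sum_{i\notin S_{in}}U_i\,\ell(y_i,f_\theta(Y_{S_{in}})_i)$, where
$$U_i=\frac{\mathbf 1\{i\notin S\}}{1-p}-\frac{\mathbf 1\{i\in S\}}{(1-\alpha)p}.$$
Given $S_{in}$, the $U_i$ with $i\notin S_{in}$ are independent, centered and at most $2$. Their variance is $1/((1-p)(1-\alpha)p)\le2/((1-\alpha)p)$.

Consider at most $\exp K$ sums, each of independent centered variables that are at most $b$ and have total variance at most $v$. Bernstein's maximal inequality bounds their expected maximum by $\sqrt{2vK}+bK/3$ (Boucheron et al., 2013, Chapter 2). With Jensen's inequality over splits, the first term is therefore at most $2\sqrt{K/((1-\alpha)m)}+K/n$.

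The second term is the risk of $\theta^*$ at label rate $\alpha p$. Each loss depends on $d$ membership indicators, and each indicator has divergence at most $(1-\alpha)^2p/(1-p)$ from rate $p$. By Pinsker's inequality, the second term is at most $R(\theta^*)+(1-\alpha)\sqrt k$. ∎

**Corollary 2.** Let $l=\lfloor L/4\rfloor$. Choose a maximal set of centers at pairwise distance greater than $2l$, and assign each node to a nearest center. Each cell contains a ball of radius $l$, and its nodes are within distance $4l\le L$ of one another. Cut each cell into as many blocks of size $d'+1$ as possible. These blocks cover at least half of the nodes, and the nodes of a block lie in each other's receptive fields. The lower bound in A.4 uses nothing else. ∎

**Corollary 3.** Identity (3) holds for any parameter computed from the list. With step size $\eta$, the regret bound for projected subgradient descent (Zinkevich, 2003) reads
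$$\sum\nolimits' h(M_i)\big(\hat\ell_i-\ell_i(\theta^*)\big)\le\frac{\Delta^2}{2\eta}+\frac{\eta\Gamma^2}2\sum\nolimits' h(M_i)^2 .$$
By (3) and (4), the best $\eta$ gives excess risk at most $\Gamma\Delta\sqrt{\mathbb Eh(M)/n}$. Now apply (8). ∎

### A.7 Proof of Theorem 4

**Upper bound.** Write $b_j=\mathbb P(M=j)$, and let $\tau$ be the $s$-th largest of these numbers. List all of $S$ in uniformly random order. Use the predictor of A.2 with
$$\omega(j)=\min\{1,b_j/\tau\},\qquad\gamma(j)=\min\{1,\tau/b_j\}.$$
Given that the list has length $j$, the list followed by a uniform test node is distributed as the first $j+1$ entries of a uniform permutation of all nodes. The excess risk is therefore the expectation of $\sum_jb_j$ times the excess loss at position $j+1$ of this permutation.

Apply (5) along the whole permutation, followed by the two convexity steps of A.2. The excess risk is at most
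$$\tau K+\log c\sum_j(b_j-\tau)_+ .$$
This is $\log c$ times the sum of the $s$ largest $b_j$. The binomial law is unimodal, so their indices can be taken to be consecutive.

**Lower bound.** Fix $0\le r\le n-s$. Let the labels be the values, at $n$ distinct points of $\mathbb F_c$, of a uniform polynomial of degree less than $r+s$. Let $\theta$ range over the possible values of its top $s$ coefficients.

Given at least $r$ labels, $f_\theta$ finds the remaining coefficients by interpolation through the first $r$ labels and predicts the resulting value. With fewer labels it predicts uniformly. The network with the true coefficients has risk $\mathbb P(M<r)\log c$.

Any $r+s$ labels are independent and uniform, so every learner has average risk at least $\mathbb P(M<r+s)\log c$. Subtracting and maximizing over $r$ completes the proof. ∎
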